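# Coded Computing for Hierarchical Master-Aided Systems: Exact Loads under Independent Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A MapReduce job runs on a tree whose leaves are edge nodes and whose other vertices are Master nodes. The root stores all input files, every other node stores a fraction of them, and each output function belongs to one edge node. Each Master node multicasts to its children. For independent (decentralized) file placement, we determine the exact load region on every tree, with unequal storage and unequal Reduce shares. One XOR scheme attains the minimum on all links at once, and the minima are given by a recursion for Gittins indices.

Suppose also that the non-root storage fractions on each root-to-leaf path sum to at most $\delta<1$. Then no uncoded placement lowers the load of any link by a factor larger than $2/(1-\delta)^2$. On regular trees the factor tends to $1$ when $\delta\to0$ and the computation load below the link tends to infinity.

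Finally, for regular two-layer trees with independent placement, we let the edge nodes transmit inside their cells after their Master nodes. We determine the exact tradeoff between the root, Master and edge loads.

## I. Introduction

Coded distributed computing (CDC) shortens the Shuffle phase of a MapReduce job [1] by mapping every file at several nodes. With $K$ nodes and $r$ copies of each file, the minimum communication load is $\frac1r(1-\frac rK)$ [2]. Chen and Wu [3], building on the helper nodes of [4], added a Master node that stores files and multicasts to the edge nodes. If it stores all files and each function has one reducer, the load falls to $\frac1{r+1}(1-\frac rK)$.

Edge systems usually have several tiers, such as a cloud, regional servers, access points and devices. Each tier has its own storage and links. The converse bounds of [2], [4], [5] concern the total load on one shared link. Rate-limited senders heard by all nodes were treated in special cases in [6], and schemes for server racks were given in [7].

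The closest results come from coded caching. On one link, the scheme of [8] for independent placement is optimal for distinct demands [9], [10], and it extends to unequal caches by zero padding [11]. For a symmetric two-layer tree, Karamchandani *et al.* [12] combined a scheme in which the relays decode with one in which they forward. They obtained the rate region, over all placements, within constant multiplicative and additive gaps. Later schemes improved their rates [13], [14]. To our knowledge, the exact loads under independent placement were not known even for two layers.

The difficulty lies at the intermediate Master nodes. Such a node receives a packet for its subtree mixed with packets for other subtrees. It can remove the interference using its own files, or leave that work to its descendants. The two choices require different files to be stored, and the choice made in one subtree restricts what can be combined for the others.

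In this paper we show that one number per node settles this choice. Assuming that the root stores all files and each function has one reducer, we prove three results.

1. When only the Master nodes transmit, we find the exact load region under independent placement on every tree. The links do not compete: all attain their minima together.
2. When each path stores a limited fraction of the files, we compare these loads with those of all uncoded placements. The gap does not depend on the depth or shape of the tree.
3. When edge nodes also transmit inside their cells, a tradeoff appears. We find it exactly for regular two-layer trees under independent placement.

Several tools are classical. The first converse starts from the acyclic bound of index coding [15]. Finding its best order is a sequencing problem with tree precedence [16], [17], and our indices and integral formula are of the kind found by Gittins [18] and Whittle [19]. Our contribution is a code that meets these bounds on all links simultaneously, together with a weighted converse for the third result.

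## II. Problem Formulation

The network is a finite tree with root $0$. Its $K$ leaves are the *edge nodes*, and all other vertices are *Master nodes*. Each Master node has a noiseless multicast link to its children. Let $\mathcal D_u$ be the set of strict descendants of $u$, and let $\mathcal T_u=\{u\}\cup\mathcal D_u$.

There are $N$ files and $Q$ output functions. The functions are partitioned into sets $\mathcal W_k$, one for each edge node $k$, and $\sigma_k=|\mathcal W_k|/Q$. Function $q$ needs one intermediate value $v_{q,n}\in\mathbb F_{2^T}$ from each file $n$. As in [2], these values are independent and uniform.

*1) Map phase:* Node $u$ stores a set $\mathcal M_u$ of files and computes the set $Z_u$ of all their intermediate values. The root stores every file. Every other node satisfies $|\mathcal M_u|\le\mu_uN$. The fractions $\mu_u$ are rational, with $0<\mu_u<1$ at edge nodes and $0\le\mu_u<1$ at Master nodes. Put $\beta_u=1-\mu_u$.

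For a set $\mathcal J$ of non-root nodes, let $\mu(\mathcal J)$ be the sum of its storage fractions, and let $\sigma(\mathcal J)$ be the sum of the shares of its edge nodes.

**Definition 1** (Computation Load). The computation load below $u$ is $r_u=\mu(\mathcal D_u)$.

**Definition 2** (Independent Placement). The *pattern* of a file on $\mathcal J$ is the set of nodes of $\mathcal J$ that store it. A set $\mathcal F$ of files is *balanced on* $\mathcal J$ if each $\mathcal S\subseteq\mathcal J$ is the pattern of exactly $|\mathcal F|P_{\mathcal J}(\mathcal S)$ of its files, where
$$P_{\mathcal J}(\mathcal S)=\prod_{y\in\mathcal S}\mu_y\prod_{y\in\mathcal J\setminus\mathcal S}\beta_y .$$
A placement is *independent* if the set of all files is balanced on the set of all non-root nodes.

If the nodes sample files independently, this holds with high probability after $o(N)$ files are removed.

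*2) Shuffle phase:* In a *downlink scheme*, the root sends a function $X_0$ of $Z_0$. Every other Master node $u$ sends a function $X_u$ of $Z_u$ and its parent's message. The functions may be nonlinear.

*3) Reduce phase:* Edge node $k$ must recover $V_k=\{v_{q,n}:q\in\mathcal W_k,\ 1\le n\le N\}$ without error from $Z_k$ and the messages it hears.

**Definition 3** (Load Region). If $X_u$ has $l_u$ bits, the load of $u$ is $L_u=l_u/(QNT)$. The load region is the closure of the set of vectors that are componentwise at least the loads of some scheme, for some $N$ and $T$.

A tree is *regular* if all leaves have the same depth $h$, all $\sigma_k$ equal $1/K$, and nodes of equal depth have the same storage fraction and number of children.

## III. Main Results

We assign an index $\theta_u$ to each non-root node, working upward from the leaves. For an edge node, let $\theta_k=\sigma_k\beta_k/\mu_k$.

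For a Master node $u$ and $\theta\ge0$, let $\mathcal A_u(\theta)$ consist of those $y\in\mathcal D_u$ such that $y$ and all its ancestors in $\mathcal D_u$ have index greater than $\theta$. Define
$$G_u(\theta)=1-\prod_{y\in\mathcal A_u(\theta)}\beta_y,\qquad L_u^*=\int_0^\infty G_u(\theta)\,d\theta. \tag{1}$$
For $u\ne0$, let $\theta_u$ be the least nonnegative solution of
$$\mu_u\theta_u=\beta_u\int_{\theta_u}^\infty G_u(\theta)\,d\theta. \tag{2}$$
A solution exists by continuity. By induction, each $G_u$ is a rational step function and each index is rational.

An order $\prec$ of $\mathcal D_u$ is *admissible* if each node comes after its ancestors in $\mathcal D_u$. Its value is
$$\operatorname{val}(\prec)=\sum_{\text{edge nodes }k\in\mathcal D_u}\sigma_k\prod_{y\preceq k}\beta_y. \tag{3}$$

**Theorem 1.** *On every tree with independent placement, the load region of downlink schemes is*
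$$\{(L_u): L_u\ge L_u^*\text{ for every Master node }u\}.$$
*One scheme, using only XORs of intermediate values, attains all the $L_u^*$. Moreover, $L_u^*$ is the largest value of an admissible order of $\mathcal D_u$.*

*Proof.* The scheme is in Sections V-A and V-B, and the converse is in Appendix A. ∎

**Remark 1.** For link capacities $C_u$, the analogues of the sequential and parallel communication times of [3] are $\sum_uL_u/C_u$ and $\max_uL_u/C_u$. The scheme minimizes both without knowing the capacities.

**Remark 2.** Interpret $v_{k,n}$ as the $n$th piece of a library file requested by user $k$. Theorem 1 then gives the exact rates of hierarchical coded caching on any tree, for independent placement and distinct demands.

**Corollary 1.** *In a regular tree, let a node of depth $i$ have $K_i$ children, and for $i\ge1$ let it store a fraction $1-\beta^{(i)}$. Put $B_h=\beta^{(h)}$ and $B_i=\beta^{(i)}B_{i+1}^{K_i}$. A Master node $u$ of depth $j$ has*
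$$L_u^*=\frac1K\prod_{i=j+1}^{h}\beta^{(i)}\,\frac{1-B_i^{K_{i-1}}}{1-B_i}.$$

*Proof.* All children of $u$ have the same index $\theta'$, and (2) gives $\theta_u\le\theta'$. Thus indices never decrease toward the leaves, and $G_u=1-B_{j+1}^{K_j}$ on $[0,\theta')$. Hence $L_u^*=\theta'(1-B_{j+1}^{K_j})$, and (2) becomes $\theta_u(1-B_j)=\beta^{(j)}L_u^*$. Iterate from the leaves. ∎

Next we allow any placement.

**Theorem 2.** *Suppose that the non-root storage fractions on every root-to-leaf path sum to at most $\delta<1$. Take any placement of whole files that meets the storage constraints, and any downlink scheme with loads $(L_u)$. Then the following hold for every Master node $u$.*

*(a) On every tree, $L_u\ge\frac12(1-\delta)^2L_u^*$.*

*(b) On a regular tree,*
$$L_u\ge\bigl(1-\sqrt{8\delta}\bigr)\frac{\sigma(\mathcal D_u)}{r_u+1},\qquad\text{while}\qquad L_u^*\le\bigl(1-e^{-r_u}\bigr)\frac{\sigma(\mathcal D_u)}{r_u}.$$

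*Proof.* See Appendix B. ∎

**Remark 3.** On a regular tree, as $\delta\to0$ and $r_u\to\infty$, the best coding gain on link $u$ is therefore asymptotic to $r_u$, however the storage is divided among the tiers. Some condition on $\delta$ is needed. If a Master node and its only edge node store complementary halves of the files, they need nothing from above.

Now take a regular tree of depth two. The root has $K_0$ children, each a Master node with $K_1$ edge nodes. A non-root Master node and its edge nodes form a *cell*. Write $\mu_{\rm M},\beta_{\rm M}$ and $\mu_{\rm E},\beta_{\rm E}$ for the parameters of the two tiers.

In a *cooperative scheme*, the Master nodes first transmit as before. The edge nodes of each cell then multicast on the cell's link, following a fixed schedule with any number of rounds. Each message may depend on the sender's files and on all earlier messages on that link. Let $L_{\rm M}$ be the total load of the non-root Master nodes and $L_{\rm E}$ that of the edge nodes.

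Put $p=1-\beta_{\rm M}\beta_{\rm E}^{K_1}$, and take independent random variables
$$m\sim{\rm Bernoulli}(\mu_{\rm M}),\qquad g-1\sim{\rm Bin}(K_0-1,p),\qquad t-1\sim{\rm Bin}(K_1-1,\mu_{\rm E}).$$

**Theorem 3.** *On a regular tree of depth two with independent placement, the load region of cooperative schemes consists of the triples satisfying*
$$L_0\ge\beta_{\rm E}\,\mathbb E\frac{(1-m)\xi}{gt},\qquad L_{\rm M}\ge\beta_{\rm E}\,\mathbb E\frac{\xi}{t},\qquad L_{\rm E}\ge\beta_{\rm E}\,\mathbb E\frac{1-\xi}{t-1} \tag{4}$$
*for some function $\xi=\xi(m,g,t)\in[0,1]$ with $\xi(m,g,1)=1$. Here $0/0=0$.*

*Proof.* The scheme is in Section V-C, and the converse is in Appendix C. ∎

## IV. Illustrative Examples

**Example 1** (two cells with two edge nodes each). Let every non-root node store half of the files. Take $N=448$ and $Q=4$, with one function per edge node.

Consider the cell with Master node $u$ and edge nodes $1,2$, and fix a pattern on the other cell. There are $28$ files with this pattern that $u$ does not store. For these files, $u$ must multicast $21$ packets: seven values for node $1$, seven values for node $2$, and seven XORs that serve both.

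Give each of the seven nonempty subsets of $\{u,1,2\}$ as a label to three of these packets. The labels $\{1\}$, $\{2\}$ and $\{1,2\}$ go to packets intended for exactly those nodes. The other twelve packets receive the four labels containing $u$. A packet can now tolerate interference from any file stored by all nodes in its label. Either $u$ removes the interference, or $u$ forwards it to edge nodes that can.

For a pair of patterns $(\mathcal S_1,\mathcal S_2)$ on the two cells, the root XORs

- a packet of cell $1$ with label $\mathcal S_1$, made from files with pattern $\mathcal S_2$ on cell $2$, and
- a packet of cell $2$ with label $\mathcal S_2$, made from files with pattern $\mathcal S_1$ on cell $1$.

A term is omitted when its label would be empty. The root sends $63\cdot3=189$ symbols, so $L_0=27/256$, and each of its children has load $3/16$. These are the values in Corollary 1. If only the Master nodes removed the interference between cells, the root's load would be $36/256$. If their storage were unused, it would be $60/256$.

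**Example 2** (an irregular tree). The root has two children: edge node $3$, and a Master node $u$ with edge nodes $1,2$. All storage fractions are $1/2$, and $(\sigma_1,\sigma_2,\sigma_3)=\frac1{12}(9,1,2)$. Then $\theta_k=\sigma_k$ and $\theta_u=3/12$, so
$$L_0^*=\frac1{12}\Bigl(\frac{15}{16}+\frac78+\frac34\Bigr)=\frac{41}{192}.$$
The order $u,1,3,2$ has this value. It leaves the subtree of $u$ and later returns. Depth-first orders have value at most $40/192$.

## V. General Achievable Scheme

Every count below is a fixed rational multiple of $N$. We choose $N$ so that all counts are integers. All sums of intermediate values are XORs, and every node knows which values occur in each sum.

### A. Requests of a Subtree

Choose a rational $\Delta>0$ of which every index is an integer multiple, and call $0,\Delta,2\Delta,\dots$ the *levels*. Each $G_u$ is constant from one level up to the next. For a non-root node $u$, put
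$$\mathcal A_u^+(\theta)=\begin{cases}\{u\}\cup\mathcal A_u(\theta),&\theta<\theta_u,\\ \varnothing,&\theta\ge\theta_u,\end{cases}$$
where $\mathcal A_k(\theta)=\varnothing$ for an edge node. For a Master node $u$, the set $\mathcal A_u(\theta)$ is the union of $\mathcal A_c^+(\theta)$ over its children $c$.

**Lemma 1.** *Let $u\ne0$, and let $\mathcal F$ be balanced on $\mathcal T_u$, with $|\mathcal F|$ sufficiently divisible. There is a list of* requests, *each a sum of intermediate values of files in $\mathcal F$, with the following properties.*

*(i) Each request has a label $(\theta,\mathcal S)$, where $\theta$ is a level and $\mathcal S\subseteq\mathcal T_u$ meets $\mathcal A_u^+(\theta)$. Each such label is carried by exactly $Q|\mathcal F|\Delta P_{\mathcal T_u}(\mathcal S)$ requests.*

*(ii) Suppose $u$ receives each request plus any sum of intermediate values whose files are stored by all nodes in that request's set $\mathcal S$. Then all edge nodes in $\mathcal T_u$ can recover their values for $\mathcal F$, with each Master node $y\in\mathcal T_u$ sending $Q|\mathcal F|L_y^*$ symbols.*

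*Proof.* We use induction from the leaves.

An edge node $k$ requests its missing values. There are $Q|\mathcal F|\sigma_k\beta_k=Q|\mathcal F|\mu_k\theta_k$ of them. Divide them equally among the labels $(\theta,\{k\})$ with $\theta<\theta_k$. This gives (i), and (ii) holds because $k$ can subtract the interference.

Now let $u$ be a Master node. Split $\mathcal F$ into the files $\mathcal F^1$ that $u$ stores and the remaining files $\mathcal F^0$. Both sets are balanced on $\mathcal D_u$.

*Step 1: forming packets.* Let $\mathcal F'$ be any set balanced on $\mathcal D_u$. For a child $c$ and a set $\mathcal R\subseteq\mathcal D_u\setminus\mathcal T_c$, let $\mathcal F'(c,\mathcal R)$ consist of the files of $\mathcal F'$ with pattern $\mathcal R$ on $\mathcal D_u\setminus\mathcal T_c$. This set is balanced on $\mathcal T_c$. Apply the induction hypothesis to each such set.

Fix a level $\theta$ and a set $\mathcal S\subseteq\mathcal D_u$ that meets $\mathcal A_u(\theta)$. Say that a child $c$ *participates* if $\mathcal S$ meets $\mathcal A_c^+(\theta)$. For such a child, take its requests with label $(\theta,\mathcal S\cap\mathcal T_c)$ for the file set $\mathcal F'(c,\mathcal S\setminus\mathcal T_c)$. Their number is
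$$Q|\mathcal F'|\,P_{\mathcal D_u\setminus\mathcal T_c}(\mathcal S\setminus\mathcal T_c)\,\Delta\,P_{\mathcal T_c}(\mathcal S\cap\mathcal T_c)=Q|\mathcal F'|\Delta P_{\mathcal D_u}(\mathcal S), \tag{5}$$
which does not depend on $c$. Form this many *packets* with label $(\theta,\mathcal S)$, each by adding one request from every participating child.

Every request of every child occurs in exactly one packet. The probability under $P_{\mathcal D_u}$ of meeting $\mathcal A_u(\theta)$ is $G_u(\theta)$. Summing (5) over the labels therefore gives $Q|\mathcal F'|L_u^*$ packets.

For a participating child $c$, the other summands come from files with pattern $\mathcal S\cap\mathcal T_c$ on $\mathcal T_c$. They are thus allowed as interference in (ii). This remains true if we add any values whose files are stored by all of $\mathcal S$.

Multicasting the packets, even with such additions, therefore delivers all values for $\mathcal F'$. Summing over $\mathcal R$ shows that each Master node $y\in\mathcal D_u$ sends $Q|\mathcal F'|L_y^*$ symbols.

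*Step 2: forwarding or decoding.* Apply Step 1 to $\mathcal F^1$ and $\mathcal F^0$. Node $u$ computes the packets for $\mathcal F^1$ itself. The packets for $\mathcal F^0$ are its requests, and we label them in two ways.

A packet of level $\theta<\theta_u$ keeps its label $(\theta,\mathcal S)$. By (5), the number of these packets is
$$Q|\mathcal F|\beta_u\Delta P_{\mathcal D_u}(\mathcal S)=Q|\mathcal F|\Delta P_{\mathcal T_u}(\mathcal S).$$
They fill exactly the labels in (i) with $u\notin\mathcal S$. Node $u$ forwards them together with their interference, which Step 1 permits.

By (2), the number of packets of level at least $\theta_u$ is
$$Q|\mathcal F|\beta_u\int_{\theta_u}^\infty G_u(\theta)\,d\theta=Q|\mathcal F|\mu_u\theta_u.$$
This is exactly the number of requests that (i) prescribes for the labels with $u\in\mathcal S$. Give these packets those labels in any way that has the prescribed counts. Node $u$ knows their interference, so it subtracts it and multicasts the original packets.

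In all, $u$ sends $Q|\mathcal F|L_u^*$ symbols. This proves (i) and (ii). ∎

### B. Overall Communication Loads

The root applies Step 1 to the set of all files and computes every packet locally. By Lemma 1, all edge nodes decode, and each Master node $u$ sends $QNL_u^*$ symbols. This proves achievability in Theorem 1.

### C. Cooperation Inside the Cells

The region (4) is a polytope plus the nonnegative orthant. Each vertex is the unique minimizer of $a_0L_0+a_{\rm M}L_{\rm M}+a_{\rm E}L_{\rm E}$ for some positive prices. A minimizer takes $\xi=1$ when
$$\Bigl(a_{\rm M}+\frac{(1-m)a_0}{g}\Bigr)\frac{t-1}{t}\le a_{\rm E},$$
and $\xi=0$ otherwise. By time sharing, it suffices to treat $\xi=\mathbb 1\{t\le\tau(m,g)\}$ with $\tau(m,g)\ge1$.

Fix a cell and a pattern $\mathcal R$ on the other cells, and let $g-1$ be the number of cells that $\mathcal R$ meets. Among the files with this pattern, treat separately those stored by the cell's Master node ($m=1$) and the rest ($m=0$).

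Let $\mathcal P$ be a set of $t$ edge nodes in the cell. Each $k\in\mathcal P$ needs the same number of values whose files have pattern $\mathcal P\setminus\{k\}$ on the cell's edge nodes. This number is proportional to $\mu_{\rm E}^t\beta_{\rm E}^{K_1-t}$.

- If $t>\tau(m,g)$, use the exchange of [2]. The values for each member are divided equally among the other $t-1$ members, and each member multicasts the XOR of the parts assigned to it. This costs $1/(t-1)$ symbols per value.
- If $t\le\tau(m,g)$, form packets containing one value for each member of $\mathcal P$. The Master node multicasts them, at a cost of $1/t$ per value. It computes them if $m=1$ and requests them if $m=0$.

We label each request by a nonempty subset $\mathcal S$ of the cell that either contains the Master node or contains the request's set $\mathcal P$. We claim that the labels can follow the storage law of the cell, conditioned on being nonempty.

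Give a fraction $\mu_{\rm M}/p$ of the requests for each $\mathcal P$ the labels containing the Master node. The other labels must follow the law of a nonempty pattern on the edge nodes. The sets $\mathcal P$ follow this same law, further conditioned on having size at most $\tau(0,g)$. We can therefore couple the sizes so that $|\mathcal P|\le|\mathcal S|$. Both sets are uniform given their sizes, so we can also arrange $\mathcal P\subseteq\mathcal S$. This proves the claim.

For a given $\mathcal R$, the number of requests is $\gamma_g$ times the number of files with pattern $\mathcal R$, where $\gamma_g$ depends only on $g$. Now let $\mathcal S$ be a pattern on $\mathcal D_0$ that meets $g$ cells. Each of these cells $\mathcal C$ has exactly $N\gamma_gP_{\mathcal D_0}(\mathcal S)/p$ requests with label $\mathcal S\cap\mathcal C$ and outside pattern $\mathcal S\setminus\mathcal C$.

The root multicasts XORs containing one such request from each of the $g$ cells. A Master node in $\mathcal S$ removes the interference. Otherwise it forwards the XOR, and the nodes of $\mathcal P$ remove it. Each value delivered in this way costs the root $1/(gt)$ symbols.

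A fraction $\beta_{\rm E}$ of all values are missing at their reducers. Among these, $(m,g,t)$ has the law given in Section III. The loads therefore meet (4) with equality.

## VI. Conclusions and Future Direction

Under independent placement, downlink shuffling from a root that stores all files has an exact solution on every tree. The index of a Master node separates the packets it forwards from those it decodes, and the same index identifies the tight converse. We also bounded the gain available from other uncoded placements, and found the exact effect of edge cooperation in regular two-layer systems.

Three questions remain open: the exact region when the placement is optimized, cooperation in deeper or irregular trees, and systems in which the root lacks some files and traffic must flow upward.

## Appendix A: Converse Proof of Theorem 1

In the appendices, entropy is measured in units of $T$ bits.

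**Lemma 2.** *Take any placement, any downlink scheme, and any admissible order of $\mathcal D_u$. Let $f_k$ be the fraction of files stored by no node $y\preceq k$. Then $L_u\ge\sum_k\sigma_kf_k$, where the sum is over the edge nodes of $\mathcal D_u$.*

*Proof.* List these edge nodes in order as $k_1,k_2,\dots$. Let $C_i$ consist of $V_{k_1},\dots,V_{k_{i-1}}$ and all $Z_y$ with $y\preceq k_i$. By admissibility, $X_u$ and $C_i$ determine every message on the path to $k_i$, and hence determine $V_{k_i}$. Thus
$$H(X_u\mid C_i)=H(V_{k_i}\mid C_i)+H(X_u\mid C_i,V_{k_i}).$$
The first term on the right is $QN\sigma_{k_i}f_{k_i}$. The second is at least $H(X_u\mid C_{i+1})$, or at least $0$ for the last node. Sum over $i$. ∎

Under independent placement, Lemma 2 gives $L_u\ge\operatorname{val}(\prec)$. It remains to find an order of value $L_u^*$.

For a sequence $s$ of nodes, define $\operatorname{val}(s)$ as in (3), and put $B(s)=\prod_{y\in s}\beta_y$. Concatenation satisfies $\operatorname{val}(ss')=\operatorname{val}(s)+B(s)\operatorname{val}(s')$.

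A *block of level* $\vartheta$ is a sequence with $\operatorname{val}(s)=\vartheta(1-B(s))$. For blocks $s_1,\dots,s_b$ of levels $\vartheta_1\ge\dots\ge\vartheta_b$, telescoping gives
$$\operatorname{val}(s_1\cdots s_b)=\sum_j\vartheta_j\bigl(1-B(s_j)\bigr)\prod_{i<j}B(s_i)=\int_0^\infty\Bigl(1-\prod_{j:\vartheta_j>\theta}B(s_j)\Bigr)d\theta. \tag{6}$$

We claim that, for each $u\ne0$, the set $\mathcal T_u$ can be listed with ancestors first as a concatenation of blocks of nonincreasing levels. Moreover, for every $\theta\ge0$, the blocks of level greater than $\theta$ have union $\mathcal A_u^+(\theta)$.

An edge node is by itself a block of level $\theta_k$. For a Master node $u$, merge the lists of its children by nonincreasing level, keeping the order within each list. This is an admissible order of $\mathcal D_u$, and its blocks of level greater than $\theta$ have union $\mathcal A_u(\theta)$. By (6), its value is $L_u^*$.

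To complete the induction for $u\ne0$, let $s$ consist of $u$ followed by all blocks of level greater than $\theta_u$. By (6) and (2),
$$\operatorname{val}(s)=\beta_u\Bigl(\theta_uG_u(\theta_u)+\int_{\theta_u}^\infty G_u\Bigr)=\theta_u\bigl(\beta_uG_u(\theta_u)+\mu_u\bigr)=\theta_u\bigl(1-B(s)\bigr).$$
So $s$ is a block of level $\theta_u$. Appending the remaining blocks proves the claim.

Hence $L_u\ge L_u^*$ for every Master node, including the root. Since $L_u^*$ is achievable, Lemma 2 also shows that no admissible order has a larger value. ∎

## Appendix B: Proof of Theorem 2

Fix $u$. Call $\mathcal J\subseteq\mathcal D_u$ *closed* if it contains all ancestors in $\mathcal D_u$ of its members. For an admissible order, let $\mathcal J(z)$ be the longest prefix with $\mu(\mathcal J(z))\le z$.

Apply $\beta_y\le e^{-\mu_y}$ to an order of value $L_u^*$. For that order,
$$L_u^*\le\int_0^\infty e^{-z}\sigma(\mathcal J(z))\,dz. \tag{7}$$
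For any placement and any admissible order, Lemma 2 and the union bound give
$$L_u\ge\sum_k\sigma_k\Bigl(1-\sum_{y\preceq k}\mu_y\Bigr)^+=\int_0^1\sigma(\mathcal J(z))\,dz. \tag{8}$$

### A. Arbitrary Trees

We use Sidney's decomposition [17]. Start with $\mathcal J_0=\varnothing$. While $\mathcal J_{i-1}\ne\mathcal D_u$, choose a closed $\mathcal J_i\supset\mathcal J_{i-1}$ that maximizes
$$\lambda_i=\frac{\sigma(\mathcal J_i\setminus\mathcal J_{i-1})}{\mu(\mathcal J_i\setminus\mathcal J_{i-1})}$$
among choices with a positive denominator. A set with zero storage has zero share, because edge nodes have positive storage.

The $\lambda_i$ are nonincreasing, since $\mathcal J_{i+1}$ was a candidate at step $i$. Let $W$ interpolate the points $(\mu(\mathcal J_i),\sigma(\mathcal J_i))$ linearly and be constant afterward. It is concave and nondecreasing, with $W(0)=0$.

Write $\mathcal B_i=\mathcal J_i\setminus\mathcal J_{i-1}$. If $\mathcal J$ is closed, so is $\mathcal J_{i-1}\cup(\mathcal J\cap\mathcal B_i)$. Therefore $\sigma(\mathcal J\cap\mathcal B_i)\le\lambda_i\mu(\mathcal J\cap\mathcal B_i)$. Summing over $i$ gives $\sigma(\mathcal J)\le W(\mu(\mathcal J))$. By (7) and Jensen's inequality,
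$$L_u^*\le W(1).$$

Now list $\mathcal B_1,\mathcal B_2,\dots$, each in depth-first preorder. For $y\in\mathcal B_i$, the set $\mathcal J_i\setminus\mathcal T_y$ is closed, so
$$\sigma(\mathcal T_y\cap\mathcal B_i)\ge\lambda_i\,\mu(\mathcal T_y\cap\mathcal B_i). \tag{9}$$

We show that $\sigma(\mathcal J(z))\ge W(z-\delta)$ for $z\ge\delta$. This is clear if $\mathcal J(z)=\mathcal D_u$. Otherwise, let the next node be $y'\in\mathcal B_i$. The set $\mathcal J(z)\cup\{y'\}$ has storage greater than $z$. It consists of $\mathcal J_{i-1}$, a path ending at $y'$, and disjoint completed sets of the form $\mathcal T_y\cap\mathcal B_i$.

Let $z'$ be the total storage of the completed sets. The path stores at most $\delta$, so $\mu(\mathcal J_{i-1})+z'>z-\delta$. By (9),
$$\sigma(\mathcal J(z))\ge\sigma(\mathcal J_{i-1})+\lambda_iz'=W\bigl(\mu(\mathcal J_{i-1})+z'\bigr)\ge W(z-\delta).$$
Finally, (8) and the concavity of $W$ give
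$$L_u\ge\int_0^{1-\delta}W(z)\,dz\ge\frac{(1-\delta)^2}{2}W(1)\ge\frac{(1-\delta)^2}{2}L_u^*.$$

### B. Regular Trees

At each depth below $u$, a closed set contains at least as large a fraction of the nodes as it does of the leaves. Hence $\sigma(\mathcal J(z))\le\sigma(\mathcal D_u)\min\{z/r_u,1\}$. Substituting in (7) gives the upper bound.

For the lower bound we average over orders, as in [9], [10]. Put $\varepsilon=\sqrt{2\delta}$. We may assume $\varepsilon<1/2$. Let $b=\lceil r_u/\varepsilon\rceil$.

Represent the edge nodes below $u$ by consecutive unit intervals in depth-first order, and cut their union into $b$ equal pieces. Associate with each piece the edge nodes it overlaps, together with their ancestors in $\mathcal D_u$. At each depth, this closed set contains at most a fraction $1/b$ of the nodes, plus two. Its storage is therefore at most $r_u/b+2\delta$.

If file $n$ is stored in $j_n$ of these $b$ sets, the average of $j_n$ is thus at most $\rho=r_u+b\varepsilon^2$.

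List the sets in uniformly random order, with ancestors first and repetitions omitted. On average, $(b-j_n)/(j_n+1)$ sets precede all those that store file $n$. Each piece accounts for a share $\sigma(\mathcal D_u)/b$, and each edge node appears no later than any set containing it. Lemma 2 and convexity give
$$L_u\ge\frac{\sigma(\mathcal D_u)}{bN}\sum_n\frac{b-j_n}{j_n+1}\ge\sigma(\mathcal D_u)\frac{1-\rho/b}{\rho+1}.$$
Here $\rho/b\le\varepsilon+\varepsilon^2$ and $\rho+1\le(1+\varepsilon)(r_u+1)$. Since $(1-\varepsilon-\varepsilon^2)/(1+\varepsilon)\ge1-2\varepsilon$, the lower bound follows. ∎

## Appendix C: Converse Proof of Theorem 3

The region (4) is closed, convex and upward closed. It therefore suffices to prove, for all nonnegative prices, that
$$a_0L_0+a_{\rm M}L_{\rm M}+a_{\rm E}L_{\rm E}\ge\beta_{\rm E}\,\mathbb E\min\Bigl\{\frac{a_{\rm M}+(1-m)a_0/g}{t},\ \frac{a_{\rm E}}{t-1}\Bigr\}. \tag{10}$$
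The second entry of the minimum is read as $+\infty$ when $t=1$.

We use the greedy vectors of Edmonds [20]. Let $\mathcal I$ be an ordered set of intermediate values and $X$ a message. Put $\phi_v=I(X;v\mid\text{earlier values of }\mathcal I)$ and $\phi(\mathcal U)=\sum_{v\in\mathcal U}\phi_v$. Since the values are independent, conditioning on further values cannot decrease such a mutual information. By the chain rule, for every prefix $\mathcal H$ and every $\mathcal U\subseteq\mathcal I\setminus\mathcal H$,
$$I(X;\mathcal U\mid\mathcal H)\le\phi(\mathcal U)\le I(X;\mathcal U\mid\mathcal I\setminus\mathcal U). \tag{11}$$

### A. Dividing the Root's Cost Among the Cells

Let $\mathcal I_i$ be the set of values known or wanted by some node of cell $i$. Let $g(v)\ge1$ be the number of sets $\mathcal I_i$ containing $v$, and put $\pi(v)=a_0/g(v)$. Define
$$\mathcal U_{i,\theta}=\{v\in\mathcal I_i:\pi(v)>\theta\},\qquad\Lambda_i=\int_0^\infty I(X_0;\mathcal U_{i,\theta}\mid\mathcal I_i\setminus\mathcal U_{i,\theta})\,d\theta .$$

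Order all values by nondecreasing $\pi$, and form $\phi$ for $X_0$. The prefix $\{\pi\le\theta\}$ contains $\mathcal I_i\setminus\mathcal U_{i,\theta}$. By (11) and independence, the integrand is at most $\phi(\mathcal U_{i,\theta})$. Hence
$$\sum_i\Lambda_i\le\sum_vg(v)\pi(v)\phi_v=a_0H(X_0). \tag{12}$$

### B. The Bound in One Cell

Let $X_i$ be the message of the cell's Master node, and let $Y_i$ be all messages of its edge nodes. For $v\in\mathcal I_i$, let $t(v)$ count the edge nodes of the cell that know or want $v$. Put $\pi_i(v)=0$ if the Master node knows $v$, and $\pi_i(v)=\pi(v)$ otherwise. Define
$$\omega(v)=\min\Bigl\{\frac{a_{\rm M}+\pi_i(v)}{t(v)},\ \frac{a_{\rm E}}{t(v)-1}\Bigr\},$$
with $\omega(v)=0$ if $t(v)=0$.

Order $\mathcal I_i$ by nondecreasing $\omega$, and set
$$\psi_v=I(X_i;v\mid\text{earlier values}),\qquad\chi_v=I(Y_i;v\mid X_i,\text{earlier values}).$$
Then $\psi(\mathcal I_i)\le H(X_i)$ and $\chi(\mathcal I_i)\le H(Y_i)$.

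First take $\mathcal U'=\{v\in\mathcal I_i:\pi_i(v)>\theta\}\subseteq\mathcal U_{i,\theta}$. Its complement in $\mathcal I_i$ contains everything the Master node has mapped. By (11), data processing and the chain rule,
$$\psi(\mathcal U')\le I(X_i;\mathcal U'\mid\mathcal I_i\setminus\mathcal U')\le I(X_0;\mathcal U'\mid\mathcal I_i\setminus\mathcal U')\le I(X_0;\mathcal U_{i,\theta}\mid\mathcal I_i\setminus\mathcal U_{i,\theta}).$$
Integrating over $\theta$ gives
$$\sum_v\pi_i(v)\psi_v\le\Lambda_i. \tag{13}$$

Next take $\mathcal U=\{v\in\mathcal I_i:\omega(v)>\theta\}$ and the prefix $\mathcal H=\mathcal I_i\setminus\mathcal U$. For an edge node $k$ of the cell, apply (11) to the pair $(X_i,Y_i)$. Since $k$ decodes its missing values,
$$(\psi+\chi)\bigl((Z_k\cup V_k)\cap\mathcal U\bigr)\ge I(X_i,Y_i;Z_k\mid\mathcal H)+\bigl|(V_k\setminus Z_k)\cap\mathcal U\bigr|.$$

Each message of $k$ is a function of $Z_k$ and the earlier messages on the link. The mutual information above is therefore at least the sum of the entropies of $k$'s messages, each conditioned on the earlier messages and on $\mathcal H$. Over all $k$, these sums add up to $H(Y_i\mid X_i,\mathcal H)$. This equals $\chi(\mathcal U)$, because $X_i$ and $\mathcal I_i$ determine $Y_i$.

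Let $\mathcal N_i=\bigcup_k(V_k\setminus Z_k)$ be the missing values of the cell. Summing over $k$, we obtain
$$|\mathcal N_i\cap\mathcal U|\le\sum_{v\in\mathcal U}\bigl(t(v)\psi_v+(t(v)-1)\chi_v\bigr).$$
Integrate over $\theta$, and use the definition of $\omega$ and (13):
$$\sum_{v\in\mathcal N_i}\omega(v)\le\sum_v\bigl((a_{\rm M}+\pi_i(v))\psi_v+a_{\rm E}\chi_v\bigr)\le\Lambda_i+a_{\rm M}H(X_i)+a_{\rm E}H(Y_i). \tag{14}$$

### C. The Overall Bound

Sum (14) over the cells, apply (12), and divide by $QN$. The resulting right side is at most the left side of (10).

There are $\beta_{\rm E}QN$ missing values. For a uniformly chosen one, the indicator that its Master node knows it and the numbers $g(v)$ and $t(v)$ have the joint law of $(m,g,t)$. This proves (10). ∎

## References

[1] J. Dean and S. Ghemawat, "MapReduce: Simplified data processing on large clusters," *Proc. OSDI*, 2004.

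[2] S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, "A fundamental tradeoff between computation and communication in distributed computing," *IEEE Trans. Inf. Theory*, 2018.

[3] H. Chen and Y. Wu, "Coded computing for master-aided distributed computing systems," arXiv:2010.10718.

[4] Q. Yu, S. Li, M. A. Maddah-Ali, and A. S. Avestimehr, "How to optimally allocate resources for coded distributed computing?" arXiv:1702.07297.

[5] P. Krishnan, L. Natarajan, and V. Lalitha, "An umbrella converse for data exchange: Applied to caching, computing, and shuffling," arXiv:2010.10459.

[6] S. Sasi and O. Günlü, "Rate-limited shuffling for distributed computing," arXiv:2403.01296.

[7] S. Gupta and V. Lalitha, "Locality-aware hybrid coded MapReduce for server-rack architecture," arXiv:1709.01440.

[8] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, 2015.

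[9] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, 2018.

[10] K. Wan, D. Tuninetti, and P. Piantanida, "An index coding approach to caching with uncoded cache placement," *IEEE Trans. Inf. Theory*, 2020.

[11] S. Wang, W. Li, X. Tian, and H. Liu, "Coded caching with heterogenous cache sizes," arXiv:1504.01123.

[12] N. Karamchandani, U. Niesen, M. A. Maddah-Ali, and S. N. Diggavi, "Hierarchical coded caching," *IEEE Trans. Inf. Theory*, 2016.

[13] L. Zhang, Z. Wang, M. Xiao, G. Wu, Y.-C. Liang, and S. Li, "Decentralized caching schemes and performance limits in two-layer networks," *IEEE Trans. Veh. Technol.*, 2018.

[14] K. Wang, Y. Wu, J. Chen, and H. Yin, "Reduce transmission delay for caching-aided two-layer networks," *Proc. IEEE ISIT*, 2019.

[15] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, 2011.

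[16] M. R. Garey, "Optimal task sequencing with precedence constraints," *Discrete Math.*, 1973.

[17] J. B. Sidney, "Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs," *Oper. Res.*, 1975.

[18] J. C. Gittins, "Bandit processes and dynamic allocation indices," *J. Roy. Statist. Soc. B*, 1979.

[19] P. Whittle, "Multi-armed bandits and the Gittins index," *J. Roy. Statist. Soc. B*, 1980.

[20] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.
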